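# An Optimal Relaxed Projection Method for the Split Feasibility Problem with Separate Budgets for the Operator and the Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the consistent split feasibility problem in real Hilbert spaces, where the two sets are sublevel sets of continuous convex functions $c$ and $q$. We propose a method that projects only onto intersections of half-spaces and evaluates $c$, $q$ and the operator $A$ at three separate frequencies chosen by the user. It needs neither $\|A\|$ nor any smoothness constant. Its iterates converge strongly to the solution nearest to the initial point, even if $c$ and $q$ are unbounded on bounded sets. If $c$ and $q$ have moduli of smoothness $\omega_c$ and $\omega_q$ on suitable balls, then $N_c$, $N_q$ and $N_A$ evaluations give a point $x$ with

$$c(x)\le O(1)\,N_c\,\omega_c\Big(\frac{R}{N_c^{3/2}}\Big),\qquad q(Ax)\le O(1)\Big[N_q\,\omega_q\Big(\frac{\|A\|R}{N_q^{3/2}}\Big)+\omega_q\Big(\frac{\|A\|R}{N_A}\Big)\Big],$$

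where $R$ is the initial distance to the solution set. In infinite dimension, no deterministic method improves either worst-case bound by more than an absolute factor.

*2020 Mathematics Subject Classification.* 47J25; 65K05; 90C25; 90C60

*Keywords.* split feasibility problem, relaxed projection, strong convergence, oracle complexity

## 1. Introduction

Let $H_1$ and $H_2$ be real Hilbert spaces, let $C\subset H_1$ and $Q\subset H_2$ be closed convex sets, and let $A:H_1\to H_2$ be a nonzero bounded linear operator. The split feasibility problem (SFP) of Censor and Elfving [4] asks for

$$x\in C\quad\text{with}\quad Ax\in Q. \tag{1}$$

We assume throughout that its solution set $S$ is nonempty and that

$$C=\{x: c(x)\le0\},\qquad Q=\{y:q(y)\le 0\}, \tag{2}$$

where $c:H_1\to\mathbb R$ and $q:H_2\to\mathbb R$ are convex and lower semicontinuous. A *call* to $c$ or $q$ returns the value and one subgradient at a point. A *product* is one application of $A$ or $A^*$. The case in which the projections $P_C$ and $P_Q$ are available is included, by taking $c=\frac12\operatorname{dist}(\cdot,C)^2$ and $q=\frac12\operatorname{dist}(\cdot,Q)^2$.

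Byrne's CQ algorithm [3] uses $P_C$ and $P_Q$. Yang [21] replaced $C$ and $Q$ by the half-spaces $C_k$ and $Q_k$ obtained by linearizing $c$ at $x_k$ and $q$ at $Ax_k$. With $F_k=A^*(I-P_{Q_k})A$, his method reads as follows.

**Algorithm 1.** *For $\alpha\in(0,2/\|A\|^2)$, iterate $x_{k+1}=P_{C_k}(x_k-\alpha F_k(x_k))$.*

López et al. [13] gave stepsizes that do not involve $\|A\|$, together with a strongly convergent variant. Dong et al. [6] studied projection and contraction methods with a linesearch. Kesornprom, Pholasa and Cholamjiak [9] modified those methods in the following way.

**Algorithm 2.** *Fix $\mu\in(0,\frac12)$. Find $\alpha_k$ by backtracking so that $y_k=P_{C_k}(x_k-\alpha_kF_k(x_k))$ satisfies $\alpha_k\|F_k(x_k)-F_k(y_k)\|\le\mu\|x_k-y_k\|$. Put*

$$d_k=x_k-y_k-\alpha_k(F_k(x_k)-F_k(y_k)),\qquad x_{k+1}=y_k-\frac{\alpha_k\|(I-P_{Q_k})Ay_k\|^2}{\|d_k\|^2}\,d_k .$$

The main theorems of [9] state weak convergence to some solution, both for the version with exact projections and, when $c$ and $q$ are bounded on bounded sets, for Algorithm 2. They give no rate.

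Rates are available from convex optimization. Suppose that the subgradients of $c$ and $q$ are Hölder continuous with exponent $\nu\in[0,1]$, and that both constraints are wanted to accuracy $\varepsilon$.

- Universal methods go back to Lan [10] and Nesterov [16]. The parameter-free method of Deng, Lan and Lin [5], applied to $c$ and $q\circ A$, takes $O(\varepsilon^{-2/(1+3\nu)})$ iterations. As in Algorithms 1 and 2, every iteration uses $c$, $q$ and $A$.
- Sliding methods [11, 12] separate the costs. For $\nu=0$ and known constants, they lead to $O(\varepsilon^{-1})$ products and $O(\varepsilon^{-2})$ calls.
- Nguyen and Gasnikov [17] separate the costs in bilinear saddle-point problems with known Hölder constants. Without strong convexity they use $O(\varepsilon^{-1})$ products. The sliding method of Wu et al. [19] is parameter-free, but it treats a sum of two functions and has no separate operator.
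- For a structured class of Hölder-smooth problems, Xin and Deng [20] obtain matching upper and lower bounds on the number of products, in a model where proximal evaluations are free.

In this paper we determine, up to absolute constants, the best worst-case accuracy that deterministic methods can reach for (1)–(2) in infinite dimension. We do so for arbitrary numbers of calls to $c$, calls to $q$ and products, and for arbitrary moduli of smoothness (Corollary 2). One method attains this accuracy in both constraints at once, and its only inputs are an initial point and the three budgets.

In the Hölder case the optimal number of products is of order $\varepsilon^{-1/(1+\nu)}$, where $\nu$ is the exponent of $q$. It does not depend on $c$, and it is compatible with the optimal numbers of calls to $c$ and $q$. For $0<\nu<1$ it is of smaller order than both $\varepsilon^{-1}$ and $\varepsilon^{-2/(1+3\nu)}$. The method also converges strongly to the nearest solution, without the boundedness assumption of [9] (Theorem 1).

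Several of our tools are known. The half-spaces $W(a,v)$ below are Haugazeau's [8, 1], and the outer loop is a shrinking projection scheme [18]. Lemma 3 is the basic estimate of accelerated level methods [10, 5]. The hard instances are adapted from [15, 7, 14]. The new part is the way in which $x$ and a substitute for $Ax$ are coupled between two products, which is explained in Remark 1.

## 2. Preliminaries and lemmas

Let $H$ be a real Hilbert space and let $f:H\to\mathbb R$ be convex and lower semicontinuous. We use the following notions.

(1) $B(u,t)$ is the closed ball with centre $u$ and radius $t$.

(2) For $a,v\in H$, we put $W(a,v)=\{u\in H:\langle a-v,u-v\rangle\le0\}$.

(3) $f'(u)$ is the subgradient returned at $u$, and $\ell_f(u;v)=f(u)+\langle f'(u),v-u\rangle$. Thus $\ell_f(u;\cdot)\le f$.

(4) A *modulus* is a function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$ and for which, on $(0,\infty)$, the ratio $\omega(t)/t$ is nondecreasing and $\omega(t)/t^2$ is nonincreasing. For $s>0$ and $t\ge0$ this gives

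$$\omega(s)\min\Big\{\frac ts,\frac{t^2}{s^2}\Big\}\le\omega(t)\le\omega(s)\max\Big\{\frac ts,\frac{t^2}{s^2}\Big\}\le\omega(s)\Big(1+\frac{t^2}{s^2}\Big). \tag{3}$$

(5) $f$ is *$\omega$-smooth* on $U\subset H$ if

$$f(v)-f(u)-\langle\xi,v-u\rangle\le\omega(\|v-u\|)\qquad\text{for all }u,v\in U,\ \xi\in\partial f(u).$$

An $M$-Lipschitz function on an open set is $\omega$-smooth there with $\omega(t)=2Mt$. A gradient that is $\nu$-Hölder with constant $M$ on a convex set allows $\omega(t)=Mt^{1+\nu}$ on that set.

**Lemma 1.** [2] *Let $K\subset H$ be nonempty, closed and convex, and let $a,v\in H$. Then:*

*(1) $K\subset W(a,P_Ka)$;*

*(2) $\|u-v\|^2\le\|u-a\|^2-\|v-a\|^2$ for all $u\in W(a,v)$.*

**Lemma 2.** [2] *Let $f:H\to\mathbb R$ be convex and lower semicontinuous.*

*(1) $f$ is locally Lipschitz and everywhere subdifferentiable. If it is bounded on bounded sets, then it is Lipschitz on bounded sets.*

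*(2) Suppose that $f$ is $1$-Lipschitz and $s>0$. Then $f_s(u)=\min_v\{f(v)+\|v-u\|^2/(2s)\}$ is convex and differentiable, and $f-s/2\le f_s\le f$. Its gradient is $1/s$-Lipschitz and has norm at most $1$, and the minimum is attained at $v=u-s\nabla f_s(u)$.*

**Lemma 3.** *Let $f$ be $\omega$-smooth on a convex set containing $y$, $z$ and $\bar z$. Let $\alpha\ge0$, $\beta>0$, $t=\alpha+\beta$ and $u=(\alpha y+\beta z)/t$. If $\ell_f(u;\bar z)\le0$, then for every $s>0$,*

$$t\,f\Big(\frac{\alpha y+\beta\bar z}{t}\Big)\le\alpha f(y)+\omega(s)\Big(t+\frac{\beta^2\|\bar z-z\|^2}{ts^2}\Big).$$

*Proof.* Put $y^+=(\alpha y+\beta\bar z)/t$. Then $t\,\ell_f(u;y^+)=\alpha\ell_f(u;y)+\beta\ell_f(u;\bar z)\le\alpha f(y)$. Moreover $f(y^+)\le\ell_f(u;y^+)+\omega(\|y^+-u\|)$ and $y^+-u=\beta(\bar z-z)/t$. Now apply (3). □

## 3. The multirate relaxed projection method

Fix $x_0\in H_1$, and put $x^*=P_Sx_0$ and $R=\|x_0-x^*\|$. We call $p\in H_1$ *admissible* if $S\subset W(x_0,p)$. By Lemma 1, the projection of $x_0$ onto any closed convex superset of $S$ is admissible.

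A *budget* is a triple $(n_c,n_q,n_A)$ of numbers from $\{1,2,4,\dots\}$ with $n_A\le n_q$. Given a budget, put $N=\max\{n_c,n_q\}$ and $b=N/n_A$. We divide $\{1,\dots,N\}$ into consecutive intervals of equal length in three ways: into $n_c$ *$c$-cells*, into $n_q$ *$q$-cells*, and into $n_A$ *blocks*. Every $q$-cell lies in a block. Every $c$-cell lies in a block if $n_c\ge n_A$, and is a union of blocks otherwise.

The index $j$ has weight $2j-1$. Thus an interval $I=\{j,\dots,j'\}$ has weight $\beta(I)=j'^2-(j-1)^2$.

For $L>0$ we give $H_1\times H_2$ the Hilbert norm $\|(x,y)\|_L^2=\|x\|^2+L^{-2}\|y\|^2$, and we write $W_L$ for the sets $W$ in this space. The following finite procedure is called a *sweep*.

**Algorithm 3.** *The input is an admissible point $p$, a number $L>0$ and a budget. Put $p_1=p$, $X=0$ and $\hat Q=H_1\times H_2$. For $k=1,\dots,n_A$, perform Steps 1–3. Every variable keeps its value until it is redefined.*

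**Step 1.** *If $k=1$, put $y^\circ=Ap$ and $g=q'(y^\circ)$. If $k-1\in\{1,2,4,\dots\}$, put*

$$T=(k-1)^2b^2,\qquad y^\circ=AX/T,\qquad g=q'(y^\circ),\qquad Y=Ty^\circ/2,\qquad w=0 .$$

**Step 2.** *Put $a=(x_0,Ap_k)$, $v=(p_k,Ap_k)$ and*

$$G=\begin{cases}W_L(a,v)\cap\{(x,y):\ell_q(y^\circ;Ax)\le0\},&k=1,\\[2pt] W_L(a,v)\cap\{(x,y):\langle g,Ax-y\rangle\le0,\ \langle w,Ax-y\rangle\le0\},&k\ge2.\end{cases}$$

*Go through the indices $j$ of block $k$ in increasing order, writing $v=(z,\zeta)$ for the current point.*

*(a) If $j$ opens a $c$-cell $I=\{j,\dots,j'\}$, put*

$$u=\frac{X+\beta(I)z}{j'^2},\qquad \hat C=W_L(a,v)\cap\{(x,y):\ell_c(u;x)\le0\}.$$

*(b) If $k\ge2$ and $j$ opens a $q$-cell $I=\{j,\dots,j'\}$, put*

$$u=\frac{Y+\beta(I)\zeta}{j'^2-T/2},\qquad \hat Q=W_L(a,v)\cap\{(x,y):\ell_q(u;y)\le0\}.$$

*(c) Replace $v$ by the $\|\cdot\|_L$-projection $(z_j,\zeta_j)$ of $a$ onto $G\cap\hat C\cap\hat Q$. Add $(2j-1)z_j$ to $X$. If $k\ge2$, add $(2j-1)\zeta_j$ to $Y$.*

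**Step 3.** *Put $e=\zeta_{kb}-Ap_k$ and test whether*

$$\|A^*e\|\le\tfrac12L\|e\|. \tag{4}$$

*If (4) fails, reject this pass through the block: replace $L$ by $4\|A^*e\|/\|e\|$, restore the values that $X$ and $Y$ had before Step 2, and repeat Step 2.*

*If (4) holds, accept the pass. Let $p_{k+1}$ be the projection of $x_0$ onto*

$$W(x_0,p)\cap\{x:(x,Ax)\in W_L(a,v)\}. \tag{5}$$

*If $k\ge 2$, also add $\delta_k=\sum_{j\in\text{block }k}(2j-1)(Az_j-\zeta_j)$ to $w$.*

*The output is $\bar x=X/N^2$ together with $p^+=p_{n_A+1}$.*

**Remark 1.** Once $Ap_k$, $A^*g$ and $A^*w$ are known, Step 2 needs no product. Each projection in it is onto at most seven half-spaces, so it reduces to a quadratic program in at most seven variables.

The point $\zeta_j$ is a substitute for $Az_j$, and $w$ records the accumulated discrepancy. The constraint involving $w$ makes the discrepancies of different blocks add at most in squares. In Step 1, half of the accumulated weight is set aside at $y^\circ$, and the analysis later charges the discrepancy to that point. The constraint involving $g$ removes the first-order cost of doing so. Finally, (4) guarantees that movement in $H_1\times H_2$ yields progress in $H_1$, even when $L$ is much smaller than $\|A\|$.

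**Lemma 4.** *The sweep is well defined and finite, and all $p_k$ are admissible. Each rejection more than doubles $L$ and leaves $L\le4\|A\|$. The first block is never rejected, and its points do not depend on $L$.*

*Proof.* Let $\Gamma=\{(x,Ax):x\in S\}$ and suppose that $p_k$ is admissible. At the start of Step 2 we have $W_L(a,v)=W(x_0,p_k)\times H_2\supset\Gamma$. The constraints involving $\ell_c$, $\ell_q$, $g$ and $w$ all hold on $\Gamma$. By induction on $j$ and Lemma 1(1), the sets $G$, $\hat C$, $\hat Q$ and $W_L(a,v)$ always contain $\Gamma$. Hence the projections exist, the set (5) contains $S$, and $p_{k+1}$ is admissible.

If (4) fails, then $2L<4\|A^*e\|/\|e\|\le4\|A\|$. So there are finitely many rejections.

In the first block, induction shows that all constraints involve only $x$ and that $\zeta_j=Ap$. Thus $L$ plays no role there, and $e=0$. □

From now on, all points refer to accepted passes. Let $L_k$ be the accepted value of $L$ in block $k$, and put

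$$D_k=\|p_k-x_0\|^2,\qquad E_k=\|z_{kb}-x_0\|^2+L_k^{-2}\|\zeta_{kb}-Ap_k\|^2-D_k .$$

For a cell $I$, let $(z_I,\zeta_I)$ be the value of $v$ when $I$ is opened.

**Lemma 5.** *Suppose that the input satisfies $L\le4\|A\|$.*

*(1) For $j$ in block $k$, we have $\|z_j-x_0\|^2\le D_k+E_k$ and $\|z_j-p_k\|^2+L_k^{-2}\|\zeta_j-Ap_k\|^2\le E_k$.*

*(2) $E_k\le\frac32(D_{k+1}-D_k)$. Hence $\Delta:=(\|p^+-x_0\|^2-\|p-x_0\|^2)^{1/2}$ is real, and $\sum_kE_k\le\frac32\Delta^2$.*

*(3) All $p_k$ and $z_j$ lie in $B(p,2\Delta)$, and all $\zeta_j$ lie in $B(Ap,5\|A\|\Delta)$.*

*(4) Summing over all $c$-cells, and over the $q$-cells outside the first block, respectively, we have*

$$\sum_I\max_{j\in I}\|z_j-z_I\|^2\le\tfrac32\Delta^2,\qquad\sum_I\max_{j\in I}\|\zeta_j-\zeta_I\|^2\le24\|A\|^2\Delta^2 .$$

*Proof.* (1) Within block $k$, put $\varphi(v)=\|v-a\|_{L_k}^2$. At the first index of the block, and whenever (a) or (b) is executed, the new point lies in $W_{L_k}(a,v)$, where $v$ is the preceding point. At any other index the constraint set is unchanged, and so is the point. By Lemma 1(2), $\varphi$ is therefore nondecreasing along the block, from $D_k$ to $D_k+E_k$. This gives the first inequality. The second follows from Lemma 1(2), because $G\subset W_{L_k}(a,(p_k,Ap_k))$.

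(2) Put $z=z_{kb}$, $x=p_{k+1}$, $\eta=\|e\|/L_k$ and $h=L_k^{-2}A^*e$. By (4), $\|h\|\le\eta/2$. Since $x$ belongs to (5),

$$\langle z-x_0,x-z\rangle+\langle h,x-p_k\rangle\ge\eta^2 .$$

Consequently

$$\begin{aligned}D_{k+1}&=\|z-x_0\|^2+2\langle z-x_0,x-z\rangle+\|x-z\|^2\\&\ge\|z-x_0\|^2+2\eta^2-2\langle h,z-p_k\rangle-2\langle h,x-z\rangle+\|x-z\|^2\\&\ge\|z-x_0\|^2+2\eta^2-\eta\|z-p_k\|-\tfrac14\eta^2\\&\ge\|z-x_0\|^2+\eta^2-\tfrac13\|z-p_k\|^2\ \ge\ D_k+\tfrac23E_k .\end{aligned}$$

The last line uses $\frac34\eta^2-\eta t\ge-\frac13t^2$ and part (1).

(3) Since $p_k\in W(x_0,p)$, we have $\|p_k-p\|^2\le D_k-D_1\le\Delta^2$. For $j$ in block $k$, parts (1) and (2), the bound $L_k\le4\|A\|$ and the Cauchy–Schwarz inequality give

$$\|z_j-p\|\le\sqrt{\tfrac32(D_{k+1}-D_k)}+\sqrt{D_k-D_1}\le2\Delta,$$

$$\|\zeta_j-Ap\|\le\|A\|\Big(\sqrt{24(D_{k+1}-D_k)}+\sqrt{D_k-D_1}\Big)\le5\|A\|\Delta .$$

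(4) Let $I$ be one of these cells and suppose that it lies in block $k$. The constraint $W_{L_k}(a,(z_I,\zeta_I))$ is kept throughout $I$. Hence, for $j\in I$, the quantity $\|(z_j,\zeta_j)-(z_I,\zeta_I)\|_{L_k}^2$ is at most the increase of $\varphi$ over $I$. Over the cells of one kind in the block, these increases add up to $E_k$. By part (2) and $L_k\le 4\|A\|$, this proves the second estimate, and also the first when $n_c\ge n_A$.

If $n_c<n_A$, a $c$-cell $I$ consists of blocks $k,\dots,k'$. Then $z_I=p_k$, and $\hat C\subset W(x_0,p_k)\times H_2$ throughout $I$. For $j$ in block $i$ with $k\le i\le k'$, we obtain

$$\|z_j-z_I\|^2\le\|z_j-x_0\|^2-D_k\le D_i+E_i-D_k\le\tfrac32(D_{k'+1}-D_k).$$

These bounds telescope to $\frac32\Delta^2$. □

For a budget and two moduli, define

$$\Phi_c(t)=2n_c\,\omega_c\Big(\frac{3t}{n_c^{3/2}}\Big),\qquad\Phi_q(t)=2n_q\,\omega_q\Big(\frac{14\|A\|t}{n_q^{3/2}}\Big)+2\,\omega_q\Big(\frac{29\|A\|t}{n_A}\Big). \tag{6}$$

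**Lemma 6.** *Suppose that the input satisfies $L\le4\|A\|$, that $c$ is $\omega_c$-smooth on $B(p,2\Delta)$, and that $q$ is $\omega_q$-smooth on $B(Ap,33\|A\|\Delta)$. Then*

$$c(\bar x)\le\Phi_c(\Delta),\qquad q(A\bar x)\le\Phi_q(\Delta).$$

*If $n_A=1$, then also $q(A\bar x)\le\omega_q(\|A(\bar x-p)\|)$.*

*Proof.* Write $\bar x_j=j^{-2}\sum_{i\le j}(2i-1)z_i$, with $\bar x_0=p$. Let $s,\sigma>0$ be arbitrary. By Lemma 5(3), the points to which we apply Lemma 3 lie in the two stated balls.

*The function $c$.* Let $I=\{j,\dots,j'\}$ be a $c$-cell, and let $\bar z$ be the weighted mean of the $z_i$ with $i\in I$. By the definition of $\hat C$, we have $\ell_c(u;\bar z)\le0$. Apply Lemma 3 with $\alpha=(j-1)^2$, $\beta=\beta(I)$, $y=\bar x_{j-1}$ and $z=z_I$. Since $\beta(I)\le2j'N/n_c$,

$$j'^2c(\bar x_{j'})\le(j-1)^2c(\bar x_{j-1})+N^2\omega_c(s)\Big(1+\frac{4\|\bar z-z_I\|^2}{n_c^2s^2}\Big).$$

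Summing over the cells and using Lemma 5(4), we get

$$c(\bar x)\le n_c\,\omega_c(s)\Big(1+\frac{6\Delta^2}{n_c^3s^2}\Big).$$

Take $s=3\Delta/n_c^{3/2}$, or let $s\downarrow0$ if $\Delta=0$.

*The function $q$ on the first block.* Here $\ell_q(Ap;A\bar x_b)\le0$. By (3) and Lemma 5(1),

$$q(A\bar x_b)\le\omega_q(\|A(\bar x_b-p)\|)\le\omega_q(\sigma)\Big(1+\frac{\|A\|^2E_1}{\sigma^2}\Big). \tag{7}$$

This includes the last assertion of the lemma.

*The function $q$ on the remaining blocks.* Let $m<n_A$ be a power of two, and consider the blocks $m+1,\dots,2m$. In these blocks $T=m^2b^2$, $y^\circ=A\bar x_{mb}$ and $g$ are fixed. Put $V_m=\sum_{k=m+1}^{2m}E_k$.

By Lemma 5(1), every $j$ in block $k$ satisfies

$$\|Az_j-\zeta_j\|^2\le(\|A\|^2+L_k^2)E_k\le17\|A\|^2E_k .$$

Block $k$ has weight $(2k-1)b^2\le(4m-1)b^2$. By the definition of $G$, the vector $\delta_k$ has nonpositive inner product with $g$ and with the value of $w$ to which it is added. Let $w$ and $Y$ now denote the values after block $2m$. Then

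$$\langle g,w\rangle\le0,\qquad\|w\|^2\le\sum_{k=m+1}^{2m}\|\delta_k\|^2\le17(4m-1)^2b^4\|A\|^2V_m .$$

Since $(4m-1)/m^2\le3$ and $V_m\le\frac32\Delta^2$, we have $2\|w\|/T\le31\|A\|\Delta$. Hence $y^\circ+2w/T\in B(Ap,33\|A\|\Delta)$. We also have $2\|w\|^2/T\le544\,b^2\|A\|^2V_m$. Smoothness at $y^\circ$ and (3) therefore give

$$\frac T2\,q\Big(y^\circ+\frac{2w}T\Big)\le\frac T2\,q(y^\circ)+\omega_q(\sigma)\Big(\frac T2+\frac{544\,b^2\|A\|^2V_m}{\sigma^2}\Big). \tag{8}$$

Next apply Lemma 3 to each $q$-cell $I=\{j,\dots,j'\}$ in these blocks. We take $\alpha=(j-1)^2-T/2$, $\beta=\beta(I)$ and $z=\zeta_I$. For $y$ we take the value of $Y/\alpha$ when $I$ is opened, and for $\bar z$ the weighted mean $\bar\zeta_I$ of the $\zeta_i$ with $i\in I$. Here $t=j'^2-T/2\ge j'^2/2$, so $\beta^2/t\le8N^2/n_q^2$. For the first cell, $\alpha=T/2$ and $y=y^\circ$. For the last cell, $t=7T/2$. Summation gives

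$$\frac{7T}2\,q\Big(\frac{2Y}{7T}\Big)\le\frac T2\,q(y^\circ)+N^2\omega_q(s)\sum_I\Big(1+\frac{8\|\bar\zeta_I-\zeta_I\|^2}{n_q^2s^2}\Big). \tag{9}$$

By construction, $4T\,A\bar x_{2mb}=\frac T2y^\circ+w+Y$. By convexity, $4T\,q(A\bar x_{2mb})$ is at most the sum of the left sides of (8) and (9). Thus

$$(2mb)^2q(A\bar x_{2mb})-(mb)^2q(A\bar x_{mb})$$

is at most the sum of the last terms of (8) and (9).

Add these inequalities over $m$, and add (7) multiplied by $b^2$. Using Lemma 5(2), Lemma 5(4) and $b^2+\frac12\sum_mm^2b^2\le N^2$, and dividing by $N^2=n_A^2b^2$, we obtain

$$q(A\bar x)\le n_q\,\omega_q(s)\Big(1+\frac{192\|A\|^2\Delta^2}{n_q^3s^2}\Big)+\omega_q(\sigma)\Big(1+\frac{816\|A\|^2\Delta^2}{n_A^2\sigma^2}\Big).$$

Take $s=14\|A\|\Delta/n_q^{3/2}$ and $\sigma=29\|A\|\Delta/n_A$, or let $s,\sigma\downarrow0$ if $\Delta=0$. □

## 4. The parameter-free method and its convergence

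We now remove the input $L$ and join the sweeps into a convergent sequence.

**Algorithm 4.** *Take $x_0\in H_1$ and put $K_1=H_1$. In round $r=1,2,\dots$, choose any budget $(n_c,n_q,n_A)$ and proceed as follows.*

**Step 1.** *Put $\hat x_r=P_{K_r}x_0$. Run a pilot sweep from $\hat x_r$ with budget $(n_c,1,1)$ and arbitrary $L$. Call its output $(x',p')$.*

**Step 2.** *If $A(x'-\hat x_r)\ne0$, put*

$$L_0=\frac{\|A(x'-\hat x_r)\|}{\|x'-\hat x_r\|}$$

*and run a main sweep from $\hat x_r$ with budget $(n_c,n_q,n_A)$ and $L=L_0$. Abandon it as soon as $L>4n_AL_0$.*

**Step 3.** *If a main sweep was completed, let $(x_r,p_r^+)$ be its output. Otherwise put $(x_r,p_r^+)=(x',p')$. Set $K_{r+1}=K_r\cap W(x_0,p_r^+)$.*

By Lemma 4 and induction, $S\subset K_r$. So $\hat x_r$ is admissible and the algorithm is well defined. The set $K_r$ is an intersection of at most $r-1$ half-spaces. For geometrically growing budgets, this number is logarithmic in the number of calls.

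**Lemma 7.** *A round uses at most $3n_c$ calls to $c$, $3n_q$ calls to $q$ and $6n_A$ products.*

*Proof.* The $i$-th repeated pass in the main sweep has $2^iL_0<L\le4n_AL_0$. Hence there are at most $1+\log_2n_A\le n_A$ repeated passes, and at most $2n_A$ passes in all.

The pilot makes $n_c$ calls to $c$. If $n_c\ge n_A$, each pass of the main sweep makes $n_c/n_A$ such calls. If $n_c<n_A$, a call occurs only at the first index of a block, and a repeated pass has the same query point, so the answer is reused. The total is at most $3n_c$.

The calls to $q$ at the points $y^\circ$ number at most $1+\log_2n_A\le n_q$, the call at $A\hat x_r$ being shared with the pilot. Each pass makes at most $n_q/n_A$ further calls. The total is at most $3n_q$.

The pilot needs $A\hat x_r$, $A^*g$ and $Ax'$. The first block of the main sweep then needs only the image under $A$ of its weighted sum. Each later block needs at most $Ap_k$, $A^*g$, $A^*w$ and the image of its weighted sum. These images give $AX$ and $\delta_k$ by linearity. Finally, each pass needs at most one product $A^*e$. The total is at most $4n_A+2n_A$. □

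In the next theorem, $n_c$, $n_q$, $n_A$, $\Phi_c$ and $\Phi_q$ refer to the budget of round $r$.

**Theorem 1.** *Let $c$ and $q$ be real-valued, convex and lower semicontinuous, and let $S\ne\emptyset$. For any sequence of budgets, the iterates of Algorithm 4 have the following properties.*

*(1) $x_r$ converges strongly to $x^*=P_Sx_0$.*

*(2) If $c$ is $\omega_c$-smooth on $B(x_0,3R)$ and $q$ is $\omega_q$-smooth on $B(Ax_0,34\|A\|R)$, then for every $r\ge1$,*

$$c(x_r)\le2n_c\,\omega_c\Big(\frac{3R}{n_c^{3/2}}\Big),\qquad q(Ax_r)\le2n_q\,\omega_q\Big(\frac{14\|A\|R}{n_q^{3/2}}\Big)+2\,\omega_q\Big(\frac{29\|A\|R}{n_A}\Big).$$

*(3) If $c$ is $\omega_c$-smooth near $x^*$ and $q$ is $\omega_q$-smooth near $Ax^*$, then, as $r\to\infty$,*

$$\max\{c(x_r),0\}=o\big(n_c\,\omega_c(n_c^{-3/2})\big),\qquad\max\{q(Ax_r),0\}=o\big(n_q\,\omega_q(n_q^{-3/2})+\omega_q(n_A^{-1})\big).$$

*Proof.* Lemmas 5 and 6 apply to a completed main sweep because $L_0\le\|A\|$. They apply to the pilot because it does not depend on $L$. Let $\Delta_r$ be the value of $\Delta$ for the sweep whose output is selected in Step 3.

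We claim that

$$c(x_r)\le\Phi_c(\Delta_r),\qquad q(Ax_r)\le\Phi_q(\Delta_r) \tag{10}$$

whenever $c$ is $\omega_c$-smooth on $B(\hat x_r,2\Delta_r)$ and $q$ is $\omega_q$-smooth on $B(A\hat x_r,33\|A\|\Delta_r)$. If the main sweep is selected, this is Lemma 6. If the pilot is selected, Lemma 6 gives the first inequality and also $q(Ax_r)\le\omega_q(\|A(x_r-\hat x_r)\|)$. In that case either $A(x_r-\hat x_r)=0$, or the main sweep was abandoned. If it was abandoned, then $4n_AL_0<L\le4\|A\|$, and so

$$\|A(x_r-\hat x_r)\|=L_0\|x_r-\hat x_r\|\le2\|A\|\Delta_r/n_A .$$

This proves (10).

Put $\rho_r=\|\hat x_r-x_0\|$, so that $\rho_r\le R$. For $r'\ge r$ we have $\hat x_{r'}\in K_r$, and Lemma 1 gives $\|\hat x_{r'}-\hat x_r\|^2\le\rho_{r'}^2-\rho_r^2$. Thus $(\rho_r)$ is nondecreasing and $(\hat x_r)$ is a Cauchy sequence. Its limit $\hat x$ satisfies $\|\hat x-x_0\|\le R$.

Since $\hat x_{r+1}\in W(x_0,p_r^+)$, we have $\|p_r^+-x_0\|\le\rho_{r+1}$. Therefore

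$$\sum_r\Delta_r^2\le\sum_r(\rho_{r+1}^2-\rho_r^2)\le R^2. \tag{11}$$

In particular $\|x_r-\hat x_r\|\le2\Delta_r\to0$, and so $x_r\to\hat x$.

(1) By Lemma 2(1), there is an $M>0$ such that $c$ and $q$ are smooth with modulus $2Mt$ on neighbourhoods of $\hat x$ and $A\hat x$. For large $r$, these neighbourhoods contain the balls required in (10). Hence $c(x_r)\le12M\Delta_r$ and $q(Ax_r)\le172M\|A\|\Delta_r$ for large $r$. By continuity, $\hat x\in S$. As $\|\hat x-x_0\|\le R$, it follows that $\hat x=x^*$.

(2) Since $\rho_r\le R$ and $\Delta_r\le R$, the balls in the hypothesis contain those required in (10). The claim follows because $\Phi_c$ and $\Phi_q$ are nondecreasing.

(3) Inequality (10) holds for all large $r$. By (3), $\omega(\lambda t)\le\lambda\omega(t)$ for $0\le\lambda\le1$. Apply this in (6) and use $\Delta_r\to0$. □

Under the boundedness assumption of [9], Lemma 2(1) shows that part (2) always applies with linear moduli. For the two settings of [9] we obtain the following statements, neither of which needs that assumption.

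**Corollary 1.** *Let $S\neq\emptyset$.*

*(1) Suppose that $P_C$ and $P_Q$ are available. Take $c=\frac12\operatorname{dist}(\cdot,C)^2$, $q=\frac12\operatorname{dist}(\cdot,Q)^2$ and $n_c=n_q=n_A=2^r$. Then $x_r\to P_Sx_0$ strongly, $x_r$ is reached with $O(2^r)$ products and evaluations of $P_C$ and $P_Q$, and*

$$\operatorname{dist}(x_r,C)\le5\cdot2^{-r}\Delta_r,\qquad\operatorname{dist}(Ax_r,Q)\le46\cdot2^{-r}\|A\|\Delta_r,\qquad\sum_r\Delta_r^2\le R^2 .$$

*(2) For arbitrary $c$ and $q$ as in (2), take $n_A=2^r$ and $n_c=n_q=4^r$. Then $x_r\to P_Sx_0$ strongly, $x_r$ is reached with $O(2^r)$ products and $O(4^r)$ calls, and $\max\{c(x_r),q(Ax_r),0\}=o(2^{-r})$.*

*Proof.* The counts follow from Lemma 7. For (1), use (10) and (11) with $\omega_c(t)=\omega_q(t)=t^2/2$. For (2), use Theorem 1(3) with linear moduli. □

## 5. Optimality of the method

Let $H_1=H_2=\ell^2$ and $x_0=0$. In this section $R,\Lambda>0$ are prescribed bounds, and $\omega_c,\omega_q$ are prescribed moduli. Let $\mathcal P$ be the class of problems (1)–(2) such that $\|A\|\le\Lambda$, the set $S$ meets $B(0,R)$, and $c$ and $q$ are $\omega_c$-smooth and $\omega_q$-smooth on the whole space.

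A *deterministic method* chooses each query, and its output, as an arbitrary function of the previous answers. It may know $R$, $\Lambda$, $\omega_c$ and $\omega_q$.

**Theorem 2.** *Consider a deterministic method that, on every problem in $\mathcal P$, makes fewer than $N_c$ calls to $c$, fewer than $N_q$ calls to $q$ and fewer than $N_A$ products. Its output $x$ satisfies*

$$\sup_{\mathcal P}c(x)\ge N_c\,\omega_c\Big(\frac R{4N_c^{3/2}}\Big),\qquad\sup_{\mathcal P}q(Ax)\ge\max\Big\{N_q\,\omega_q\Big(\frac{\Lambda R}{4N_q^{3/2}}\Big),\ \frac14\,\omega_q\Big(\frac{\Lambda R}{2N_A}\Big)\Big\}.$$

*Proof.* Let $f$ be convex and $1$-Lipschitz. By Lemma 2(2), the linearization error of $f_s$ at distance $t$ is at most $\min\{2t,t^2/(2s)\}$. By the first inequality in (3), for every modulus $\omega$,

$$\frac{\omega(s)}{2s}\,f_s\quad\text{is $\omega$-smooth on the whole space.} \tag{12}$$

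In each construction below we add dummy queries if necessary, so that the method uses its full allowance for the oracle in question.

*Calls to $c$.* Take $A=\Lambda I$, $q\equiv0$, $n=N_c$ and $s=R/(4n^{3/2})$. For orthonormal vectors $e_1,\dots,e_n$ to be chosen, let

$$f^{(j)}(x)=\max_{i\le j}\{\langle e_i,x\rangle-2is\}+(4n+2)s,\qquad c=\frac{\omega_c(s)}{2s}\,f_s^{(n)} .$$

Let $u_1,\dots,u_{n-1}$ be the queries to $c$, and let $u_n$ be the output. When $u_j$ appears, choose a unit vector $e_j$ orthogonal to $u_1,\dots,u_j$ and to $e_1,\dots,e_{j-1}$. Answer with $f^{(j)}$ in place of $f^{(n)}$.

These answers are correct. Indeed, for $i>j$ and $y\in B(u_j,s)$,

$$\langle e_i-e_j,y\rangle=\langle e_i-e_j,y-u_j\rangle\le\sqrt2\,s<2(i-j)s .$$

So $f^{(j)}=f^{(n)}$ on $B(u_j,s)$. By Lemma 2(2), the minimizers defining both envelopes at $u_j$ lie in this ball. Hence the envelopes have the same value and gradient at $u_j$.

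The point $-Rn^{-1/2}\sum_ie_i$ has norm $R$, and $f^{(n)}$ vanishes there, so it lies in $S$. Together with (12), this shows that the problem belongs to $\mathcal P$. Finally, $f^{(n)}(u_n)\ge(2n+2)s$, so $f_s^{(n)}(u_n)\ge2ns$ and $c(u_n)\ge n\,\omega_c(s)$.

*Calls to $q$.* Take $A=\Lambda I$ and $c\equiv0$. Construct $q$ as above, with $N_q$, $\omega_q$ and $\Lambda R$ in place of $N_c$, $\omega_c$ and $R$, and with $u_n=Ax$.

*Products.* Take $c\equiv0$, $n=N_A$ and $s=\Lambda R/(2n)$. Fix a unit vector $e_1'\in H_2$, and put

$$\bar y=\frac{\Lambda R}{2\sqrt n}\,e_1',\qquad f=\|\cdot-\bar y\|,\qquad q=\frac{\omega_q(s)}{2s}\,f_s .$$

For orthonormal systems $e_1,\dots,e_n$ in $H_1$ and $e_1',\dots,e_n'$ in $H_2$, define

$$Ae_j=\frac\Lambda2(e_j'+e_{j+1}')\quad(j<n),\qquad Ae_n=\frac\Lambda2e_n',$$

and let $A$ vanish on the orthogonal complement of the $e_j$. Then $\|A\|\le\Lambda$. The point $Rn^{-1/2}\sum_j(-1)^{j-1}e_j$ has norm $R$ and is mapped to $\bar y$. So the problem belongs to $\mathcal P$.

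The vectors are chosen during the run. When the $j$-th product is requested, choose $e_j$ and $e_{j+1}'$ orthogonal to the earlier vectors of their systems and to all arguments of products so far in the respective space, including the current argument. The requested product is then determined by the vectors already chosen. At the end, choose $e_n$ in the same way, and also orthogonal to the output $x$.

The vector $h=\sum_j(-1)^{j-1}e_j'$ is orthogonal to $Ae_j$ for $j<n$, and hence to $Ax$. Therefore

$$\|Ax-\bar y\|\ge\langle h,\bar y\rangle/\|h\|=s .$$

It follows that $f_s(Ax)\ge s/2$ and $q(Ax)\ge\omega_q(s)/4$. □

**Corollary 2.** *Let $N_c,N_q\ge3$ and $N_A\ge6$. Among deterministic methods with at most these numbers of calls and products, the smallest worst-case values of $c(x)$ and $q(Ax)$ on $\mathcal P$ equal, up to absolute constant factors,*

$$N_c\,\omega_c\Big(\frac R{N_c^{3/2}}\Big)\qquad\text{and}\qquad N_q\,\omega_q\Big(\frac{\Lambda R}{N_q^{3/2}}\Big)+\omega_q\Big(\frac{\Lambda R}{N_A}\Big). \tag{13}$$

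*One round of Algorithm 4 attains both orders simultaneously, without knowledge of $R$, $\Lambda$, $\omega_c$ or $\omega_q$.*

*Proof.* By (3), multiplying the argument of a modulus by an absolute constant changes its value by at most an absolute factor. The lower bounds thus follow from Theorem 2, applied with $N_c+1$, $N_q+1$ and $N_A+1$.

For the upper bounds, let $n_c$, $n_q$ and $n$ be the largest powers of two not exceeding $N_c/3$, $N_q/3$ and $N_A/6$, and put $n_A=\min\{n,n_q\}$. Apply Lemma 7 and Theorem 1(2). If $n_A=n$, we obtain (13) directly. If $n_A=n_q$, we also use $\omega_q(t/n_q)\le n_q\,\omega_q(t/n_q^{3/2})$, which follows from (3). □

**Remark 2.** Let $\omega_c(t)=M_ct^{1+\nu_c}$ and $\omega_q(t)=M_qt^{1+\nu_q}$ with $\nu_c,\nu_q\in[0,1]$. For small $\varepsilon$, Corollary 2 shows that the counts

$$N_c\asymp\Big(\frac{M_cR^{1+\nu_c}}\varepsilon\Big)^{\frac2{1+3\nu_c}},\qquad N_q\asymp\Big(\frac{M_q(\Lambda R)^{1+\nu_q}}\varepsilon\Big)^{\frac2{1+3\nu_q}},\qquad N_A\asymp\Lambda R\Big(\frac{M_q}\varepsilon\Big)^{\frac1{1+\nu_q}}$$

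are each necessary, and jointly sufficient, to guarantee $c(x)\le\varepsilon$ and $q(Ax)\le\varepsilon$ on $\mathcal P$. A method that spends a product on every call to $q$, as Algorithms 1 and 2 do, therefore cannot use the optimal order of products when $\nu_q<1$.

**Remark 3.** Choosing the budgets of Remark 2 for a prescribed $\varepsilon$ requires the constants. They are not needed if the aim is to make the best use of the total cost. Suppose that the three oracles have positive prices $\pi_c,\pi_q,\pi_A$, with maximum $\pi$. In round $r$, let $n_i$ be the largest power of two not exceeding $2^r\pi/\pi_i$, for $i\in\{c,q,A\}$, and then replace $n_A$ by $\min\{n_A,n_q\}$.

By Lemma 7, the oracle cost of reaching $x_r$ is at most $24\cdot2^r\pi$. Any method with this cost uses oracle $i$ at most $24\cdot2^r\pi/\pi_i$ times. By the proof of Corollary 2, the worst-case violations of $x_r$ on $\mathcal P$ are within an absolute factor of the best that a deterministic method can achieve at that cost.

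## 6. Application to signal recovery

Let $A\in\mathbb R^{d_2\times d_1}$ be a sensing matrix and let $\bar y$ be a vector of noisy measurements. For $\theta\in[1,2]$, we seek $x$ with

$$c(x)=\|x\|_1-\tau\le0,\qquad q(Ax)=\|Ax-\bar y\|_\theta^\theta-\kappa\le0,$$

where $\tau$ and $\kappa$ are such that a solution exists.

The function $c$ is $\sqrt{d_1}$-Lipschitz. The linearization error of $|\cdot|^\theta$ over an increment $h$ is at most $2|h|^\theta$. By Hölder's inequality, we may therefore take $\omega_c(t)=2\sqrt{d_1}\,t$ and $\omega_q(t)=2d_2^{1-\theta/2}t^\theta$. Theorem 1(2) gives

$$\|x_r\|_1\le\tau+\frac{12\sqrt{d_1}\,R}{\sqrt{n_c}},\qquad\|Ax_r-\bar y\|_\theta^\theta\le\kappa+4d_2^{1-\theta/2}\Big[\frac{(14\|A\|R)^\theta}{n_q^{3\theta/2-1}}+\frac{(29\|A\|R)^\theta}{n_A^\theta}\Big].$$

With suitable budgets, accuracy $\varepsilon$ thus requires $O(\varepsilon^{-1/\theta})$ multiplications by the matrix or its transpose. For a least-squares constraint this is $O(\varepsilon^{-1/2})$. The $O(\varepsilon^{-2})$ subgradients of the $\ell_1$-norm are sign vectors and need no further multiplications. These are theoretical guarantees, and we make no claim about running times in practice.

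## 7. Conclusions

For every consistent split feasibility problem given by continuous convex constraints, Algorithm 4 converges strongly to the nearest solution. When the constraints have moduli of smoothness, it attains the orders (13) without using any constant of the problem. In infinite dimension these orders are optimal among deterministic methods. We have not optimized the absolute constants, and the lower bounds do not address randomized methods or a fixed finite dimension.
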